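\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\band}{band}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{Sharp Rates and Centered Inference for Dynamic Panels with Interactive Fixed Effects and Measurement Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the coefficient $\alpha_0$ of a panel autoregression with at most $R$ interactive fixed effects and a mismeasured outcome. A trimmed trace estimator has error of order $\min\{R/(|\alpha_0|\sqrt{NT}),\sqrt R/(NT)^{1/4}\}$, for arbitrary factors, any ratio $N/T$, and heteroskedasticity in both dimensions. This rate is minimax when $R$ is bounded or exceeds a multiple of $\log^2\min(N,T)$. Under further conditions, which include the strong factor case, a second step gives a centered normal limit. With homoskedastic errors it attains the Gaussian efficiency bound.

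\medskip
JEL Classification: C23, C26
\end{abstract}

\section{Introduction}

We consider the model of Lee, Moon and Weidner (2012) (hereafter LMW), in which a latent outcome follows an autoregression with interactive fixed effects and is recorded with noise:
\begin{align}
Y^*_{it}&=\alpha_0Y^*_{i,t-1}+\lambda_i^{0\prime}f_t^0+\epsilon_{it}, && i=1,\dots,N,\quad t=1,\dots,T,\label{model}\\
Y_{it}&=Y^*_{it}+\eta_{it}, && i=1,\dots,N,\quad t=0,\dots,T.
\end{align}
Only $Y_{it}$ is observed. Substitution gives
\begin{equation}
Y_{it}=\alpha_0Y_{i,t-1}+\lambda_i^{0\prime}f_t^0+U_{it},\qquad U_{it}=\epsilon_{it}+\eta_{it}-\alpha_0\eta_{i,t-1}.
\end{equation}
The regressor is endogenous. Older lags are valid instruments, but they become weak as $\alpha_0$ approaches zero.

LMW estimate $\alpha_0$ by the least squares minimum distance (LS-MD) method of Moon, Shum and Weidner (2018). Their consistency theorem uses a relevance condition (their Assumption 3.2) under which the instruments explain more of the regressor than the factors do. This condition can fail for every $\alpha_0$, and LMW leave its necessity open. Their limit theorem assumes iid errors, a strong factor, a fixed $\alpha_0\neq0$, and proportional $N$ and $T$. The limit has a bias term.

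This paper has three contributions. The first is a finite sample error bound for a new estimator, together with a minimax lower bound. The error bound needs no relevance condition, restricts the factors only through their number, and allows either $N$ or $T$ to stay fixed. The second is a centered and efficient normal limit, with no condition on $N/T$, in which relevance is reduced to $\alpha_0^2\sqrt{NT}\to\infty$. The third is a proof that LS-MD itself is consistent without the relevance condition of LMW.

Related results cover parts of this problem. Hong, Su and Jiang (2023) allow endogenous regressors when the factors are strong. Bai (2023) shows that quasi-maximum likelihood is centered and efficient in a dynamic model without measurement error when $N/T^3\to0$. For weak factors, Zhu (2019) obtains the rate $\sqrt{NT}$ with iid Gaussian errors, and Armstrong, Weidner and Zeleneev (2022) obtain it for general errors when $N$ and $T$ are proportional. Both require strictly exogenous regressors. We know of no earlier minimax rate for the present model.\footnote{For likelihood methods with fixed $T$ and endogenous regressors, see Hayakawa and Yamagata (2026). Short panels with ARMA dynamics are treated in \emph{Likelihood and Order Selection for ARMA Dynamics in Panel Models with Interactive Effects}, arXiv:2612.32262.}

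\section{Trimmed Trace Estimation}

Let $R\geq1$ be a known upper bound on the number of factors, and write
\[
n=\min(N,T),\qquad h=\sqrt{NT}.
\]
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a square matrix $A$, $\band(A)$ keeps the three central diagonals and $\off(A)=A-\band(A)$. Both steps below use the restrictions $\E U_{it}U_{i,t-k}=0$ for $k\geq2$, which are quadratic moment conditions in the spirit of Ahn and Schmidt (1995).

\medskip\noindent\textbf{Step 1.}
Let $W_t(\alpha)$ be the $N$-vector with entries $Y_{it}-\alpha Y_{i,t-1}$, and let $q=\lfloor(T-2)/4\rfloor$. For $a=1,\dots,4$, form the $N\times q$ matrices
\[
A_a=[W_{4j+a+2}(\alpha)]_{j=0}^{q-1},\qquad B_a=[W_{4j+a}(\alpha)]_{j=0}^{q-1}.
\]
Let $S_a(\alpha)$ be $(A_a'B_a+B_a'A_a)/2$ if $q\leq N$, and $(A_aB_a'+B_aA_a')/2$ otherwise. The trimmed trace $\tr_R$ of a symmetric matrix is the sum of its eigenvalues after the $2R+2$ largest and the $2R+2$ smallest are removed. Define
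\begin{equation}
\Psi(\alpha)=\frac1{4Nq}\sum_{a=1}^4\tr_RS_a(\alpha),\qquad
\tilde\alpha\in\arg\min_{|\alpha|\leq1}\Big\{|\Psi(\alpha)|+\sqrt{R/h}\,|\alpha|\Big\}.
\end{equation}

Every date in $A_a$ is at least two periods from every date in $B_a$. At $\alpha_0$ the idiosyncratic part of $S_a$ therefore has mean zero in every entry, whatever the error variances. Its norm is of order $h$ because we take the smaller of the two matrix products. The factors add a matrix of low rank, and trimming limits their effect to order $Rh$. The penalty controls the estimator when $\alpha_0$ is near zero.

\medskip\noindent\textbf{Step 2.}
Choose a slowly diverging sequence $\ell\geq1$, for example $\ell=\log n$. Let $X=[W_1(\tilde\alpha),\dots,W_T(\tilde\alpha)]$. Put $S=X'X$ if $T\leq\ell N$ and $S=XX'$ otherwise, and solve the convex program\footnote{This is a banded version of relaxed minimum trace factor analysis; see Li and Shkolnik (2024). Imputing the biased entries of a Gram matrix is also the idea of Zhang, Cai and Wu (2022).}
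\begin{equation}\label{sdp}
\hat K\in\arg\min\{\tr K:\ K\succeq0,\ \|\off(S-K)\|\leq\ell h\}.
\end{equation}
Let $\hat P$ project on the eigenvectors of $\hat K$ with eigenvalues above $\ell^2h$, and let $\hat M=I-\hat P$. Let $J_k$ be the $T\times T$ matrix with entries $\frac12\mathbf 1\{|t-s|=k\}$. For $2\leq k<T$ set
\[
\hat g_k=\begin{cases}
\tr\big[\hat MJ_k\hat M\{\off(S)+\band(\hat K)\}\big],&T\leq\ell N,\\
\tr\big[\hat MXJ_kX'\big],&T>\ell N.
\end{cases}
\]
Let $\hat U$ be $X$ minus its best rank $R$ approximation. Put $\hat c_j=(NT)^{-1}\sum_i\sum_{t>j}\hat U_{it}\hat U_{i,t-j}$, and let $\hat\theta\in(-1,1)$ solve $\hat\theta/(1+\hat\theta^2)=-\hat c_1/\hat c_0$. Define weights and a slope by\footnote{The squared inverse moving average filter is familiar from optimal IV estimation of a single ARMA series; see Stoica, S\"oderstr\"om and Friedlander (1985).}
\[
\hat w(z)=\sum_{k\geq2}\hat w_kz^{k-2}=\frac1{(1-\tilde\alpha z)(1-\hat\theta z)^2},\qquad
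\hat D=\hat w(\tilde\alpha)\big[\Psi(\tilde\alpha-\tfrac12)-\Psi(\tilde\alpha+\tfrac12)\big].
\]
The second step estimator is
\begin{equation}\label{onestep}
\hat\alpha=\tilde\alpha+\frac1{NT\hat D}\sum_{k=2}^{T-1}\hat w_k\hat g_k,
\end{equation}
with $\hat\alpha=\tilde\alpha$ if this expression is undefined. For its standard error, let $\bar U_{it}$ be $\hat U_{it}$ clipped to $[-n^{1/4},n^{1/4}]$, and put
\[
\hat\zeta_{it}=\bar U_{it}\sum_{k=2}^{t-1}\hat w_k\bar U_{i,t-k},\qquad
\hat\Omega=\frac1{NT}\sum_{i=1}^N\sum_{t=3}^T\big(\hat\zeta_{it}^2+2\hat\zeta_{it}\hat\zeta_{i,t-1}\big).
\]

\section{Asymptotic Results}

Fix $\rho\in(0,1)$, $p>4$ and $\tau<\infty$. Let $\Theta$ be the $N\times T$ matrix with entries $\lambda_i^{0\prime}f_t^0$.

\begin{assumption}\label{a1}
(i) All $\epsilon_{it}$ and $\eta_{it}$ are mutually independent with mean zero. They satisfy $\E|\epsilon_{it}|^p\leq\tau$, $\E|\eta_{it}|^p\leq\tau$ and $\sigma_{it}^2:=\E\epsilon_{it}^2\geq1/\tau$. (ii) $\rank\Theta\leq R$. (iii) $|\alpha_0|\leq\rho$.
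\end{assumption}

The error distributions may vary with both $i$ and $t$. The factors may be weak, trending or absent. The factors, loadings and initial values may even depend on the errors.

\begin{theorem}\label{t1}
There are constants $C_0,C$, depending only on $(\rho,p,\tau)$, such that Assumption \ref{a1} and $\min(N,T)\geq C_0R$ imply
\[
\E|\tilde\alpha-\alpha_0|\leq C\min\left\{\frac{R}{|\alpha_0|\sqrt{NT}},\ \frac{\sqrt R}{(NT)^{1/4}}\right\}.
\]
\end{theorem}

For the lower bound, take $\tau$ large enough that Assumption \ref{a1} admits normal errors with variances in $[1/2,2]$. Let $\mathcal P(a)$ be the set of distributions that satisfy this assumption with $|\alpha_0|\geq a$.

\begin{theorem}\label{t2}
There are $c,C_0,C_1>0$, depending only on $\rho$, with the following property. Let $R_*=R$ if $R\geq C_1\log^2n$, and $R_*=1$ otherwise. If $n\geq C_0R$ and $0\leq a\leq\rho/2$, every estimator $\check\alpha$ satisfies
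\[
\sup_{\mathcal P(a)}\E|\check\alpha-\alpha_0|\geq c\min\left\{\frac{R_*}{a\sqrt{NT}},\ \frac{\sqrt{R_*}}{(NT)^{1/4}}\right\}.
\]
\end{theorem}

Thus $\tilde\alpha$ is rate optimal for all $a$ at once, both for bounded $R$ and for $R\geq C_1\log^2n$. The bound with $R_*=1$ is proved in a homoskedastic model without factors. A bounded number of arbitrary factors therefore costs only a constant. The bound with $R_*=R$ uses factors that depend on the errors.

For the limit distribution we let $N,T\to\infty$ at arbitrary relative rates with $R$ fixed. The data generating process, including $\alpha_0$, may change with $(N,T)$. Write $\Theta=\Theta^s+\Theta^w$, where $\Theta^s$ collects the terms of the singular value decomposition whose squared singular value is at least $\ell^4\sqrt{NT}$.

\begin{assumption}\label{a2}
(i) $\alpha_0^2\sqrt{NT}\to\infty$. (ii) $(\Theta,\{Y^*_{i0}\})$ is independent of the errors, and $\|\Theta\|_F^2+\sum_iY_{i0}^{*2}=O_p(NT)$. (iii) $\|\Theta^w\|_F^2=o_p(\sqrt{NT})$. The largest diagonal entries of the projections on the row and column spaces of $\Theta^s$ are $o_p(\ell^{-2})$.
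\end{assumption}

Part (i) is the only relevance condition. If $\alpha_0^2\sqrt{NT}$ stays bounded, the construction in Section \ref{s.lower} gives two coefficients whose ratio stays away from one and which no test separates consistently. Part (iii) allows an unknown mixture of factors on either side of the strength $\sqrt{NT}$. A strong factor has strength of order $NT$. The setting of LMW (their Assumption 3.1, with stationary initial values) satisfies both of our assumptions with $\ell=\log n$. There $\Theta^w=0$ with probability approaching one, and the diagonal entries are $O_p(1/n)$.

Let $\bar\sigma_\epsilon^2$ and $\bar\sigma_\eta^2$ be the averages of the error variances over $i$ and $t\geq1$. Put $c_0=\bar\sigma_\epsilon^2+(1+\alpha_0^2)\bar\sigma_\eta^2$ and $c_1=-\alpha_0\bar\sigma_\eta^2$. Define $\theta$, $w(z)$ and $w_k$ as in Step 2, with $(\alpha_0,c_0,c_1)$ in place of their estimates. Finally, let
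\[
D=\alpha_0\bar\sigma_\epsilon^2w(\alpha_0),\qquad
\zeta_{it}=U_{it}\sum_{k=2}^{t-1}w_kU_{i,t-k},\qquad
\Omega=\frac1{NT}\Var\Big(\sum_{i,t}\zeta_{it}\Big).
\]

\begin{theorem}\label{t3}
Under Assumptions \ref{a1} and \ref{a2}, as $N,T\to\infty$,
\[
\frac{\sqrt{NT}\,D\,(\hat\alpha-\alpha_0)}{\sqrt\Omega}\Rightarrow\mathcal N(0,1),\qquad
\frac{\hat D}D\to_p1,\qquad\frac{\hat\Omega}\Omega\to_p1.
\]
If the variances of $\epsilon_{it}$ and $\eta_{it}$ do not depend on $(i,t)$, then
\begin{equation}\label{bound}
\frac\Omega{D^2}=\frac{(1-\alpha_0^2)(1-\alpha_0\theta)^2}{(\alpha_0-\theta)^2}\,(1+o(1)).
\end{equation}
\end{theorem}

The usual $t$-statistic is therefore valid without a further bias correction. Without factors, a homoskedastic stationary $Y_{it}$ is an ARMA(1,1) process with lag polynomials $1-\alpha_0z$ and $1-\theta z$. The fraction on the right of \eqref{bound} is the asymptotic variance of the Gaussian maximum likelihood estimator of its autoregressive coefficient (Brockwell and Davis, 1991, Section 8.8). For fixed $\alpha_0\neq0$ and $\sigma_\eta^2>0$, $\hat\alpha$ thus attains the Gaussian bound that applies when the interactive effects are known.

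The last result answers the question left open by LMW.

\begin{theorem}\label{t4}
Let Assumption \ref{a1} hold with fixed $R$, fixed $\alpha_0\neq0$ and constant error variances, and let $\sum_iY_{i0}^{*2}=o_p(NT)$. Consider LS-MD with $R$ fitted factors, a fixed number $L\geq1$ of instruments, and a weight matrix with positive definite probability limit. This estimator is consistent as $N,T\to\infty$.
\end{theorem}

\section{Comparison of Variances}

A comparison with LMW requires one correction to their variance formula. Let $\phi_j=\sigma_\epsilon^2\alpha_0^j/(1-\alpha_0^2)+\sigma_\eta^2\mathbf 1\{j=0\}$ be the idiosyncratic autocovariances, take $L=1$, and let $Z_{it}$ be the idiosyncratic part of $Y_{i,t-2}$. The score in their expansion has long run variance
\[
\E U_{it}^2Z_{it}^2+2\E U_{it}U_{i,t-1}Z_{it}Z_{i,t-1}=c_0\phi_0+2c_1\phi_1.
\]
Their printed expression is $(c_0+2c_1)\phi_0$. Dividing by $\phi_1^2$ gives the variance of LS-MD. Table 1 evaluates these formulas in their simulation design.

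\begin{center}
Table 1. Asymptotic variances for $\sigma_\epsilon^2=1$ and $\sigma_\eta^2=0.4$\\[4pt]
\begin{tabular}{l|ccc}
&$\alpha_0=0.2$&$\alpha_0=0.5$&$\alpha_0=0.8$\\\hline
LS-MD, as printed&41.7&4.29&0.654\\
LS-MD, corrected&46.3&5.25&0.778\\
$\hat\alpha$ (efficiency bound)&45.7&4.91&0.707
\end{tabular}
\end{center}

The printed values lie below the efficiency bound. At $N=T=100$ the corrected values give standard deviations $0.068$, $0.023$ and $0.009$, close to the simulated $0.067$, $0.023$ and $0.009$ reported by LMW. We have not simulated the new estimators.

\section{Discussions}

\noindent\textbf{Choice of Tuning Constants:} Neither step uses $(\rho,p,\tau)$ or the true number of factors. The penalty and the thresholds are written for errors of unit scale. Multiplying them by fixed positive numbers changes only the constants in the results.

\medskip\noindent\textbf{Extensions and Limits:}
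\begin{enumerate}
\item \textbf{Non-classical measurement error:} A reporting error of rank $R'$ can be absorbed into $Y^*$, which raises the rank of $\Theta$ by at most $R'$. Theorem \ref{t1} therefore covers individual reporting biases, and arbitrary corruption of $R'$ individuals or survey waves.
\item \textbf{Factors of critical strength:} Theorem \ref{t3} excludes squared singular values between the orders $\sqrt{NT}$ and $\ell^4\sqrt{NT}$. Theorem \ref{t1} still applies there, but we claim no normal limit.
\item \textbf{Slowly growing rank:} If $R\to\infty$ with $R<C_1\log^2n$, our upper and lower bounds differ by a factor of order at most $\log^2n$.
\end{enumerate}

\section{Supplementary Appendix}

\subsection{Preliminary Bounds}

Notation: $\langle A,B\rangle=\tr(A'B)$, and $\mu_j(A)$ is the $j$th largest eigenvalue. Constants $c,C$ depend only on $(\rho,p,\tau)$, and in Sections \ref{s.normal} and \ref{s.lsmd} also on the quantities held fixed there. The entries on any one diagonal of $A$ are bounded by $\|A\|$, and their absolute values sum to at most $\|A\|_*$. Hence, with $|\cdot|_1$ the sum of absolute entries,
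\begin{equation}\label{bandnorm}
\|\off(A)\|\leq4\|A\|,\qquad|\band(A)|_1\leq3\|A\|_*.
\end{equation}

Solving the recursion gives $Y_{it}=\Gamma_{it}+\xi_{it}$, where
\[
\Gamma_{it}=\alpha_0^tY^*_{i0}+\sum_{s=1}^t\alpha_0^{t-s}\Theta_{is},\qquad
\xi_{it}=\eta_{it}+\sum_{s=1}^t\alpha_0^{t-s}\epsilon_{is}.
\]
The matrix $\Gamma$ has rank at most $R+1$. Put
\[
U_{it}(\alpha)=\xi_{it}-\alpha\xi_{i,t-1}=U_{it}+(\alpha_0-\alpha)\xi_{i,t-1},
\]
and let $v_{i0}=0$ and $v_{is}=\sigma_{is}^2+\alpha_0^2v_{i,s-1}$. Then $\E\xi_{it}\xi_{is}=\alpha_0^{t-s}v_{is}$ for $t>s$. Also, $U_{it}$ is independent of the errors dated $t-2$ or earlier. For $t\geq s+2$ it follows that
\begin{align}
\E\,\xi_{i,t-1}U_{is}&=\alpha_0^{t-s-1}\sigma_{is}^2,\qquad \E\,\xi_{i,s-1}U_{it}=0,\label{mom1}\\
\E\,U_{it}(\alpha)U_{is}(\alpha)&=(\alpha_0-\alpha)\alpha_0^{t-s-1}(v_{is}-\alpha\alpha_0v_{i,s-1}).\label{mom2}
\end{align}

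\begin{lemma}\label{l1}
(a) Let $A=[\xi_{i,t_j}]$ and $B=[\xi_{i,s_j}]$ be $N\times q$, where the $t_j$ are distinct and the $s_j$ are distinct. Then $\E\|A\|\leq C(\sqrt N+\sqrt q)$ and
\[
\E\|A'B-\E A'B\|\leq C(\sqrt{Nq}+q),\qquad\E\|AB'-\E AB'\|\leq C(\sqrt{Nq}+N).
\]
(b) Let $x$ stack all $\xi_{it}$. For nonrandom $b$ and $F$, $\E(b'x)^2\leq C\|b\|^2$ and $\Var(x'Fx)\leq C\|F\|_F^2$.
\end{lemma}

\noindent\textbf{Proof.} (a) We use Theorem 1.1 of Vershynin (2011). It states that if $G$ has $d$ columns and independent centered entries with $p$th moments bounded by $\tau$, $p>4$, and if $F$ is nonrandom with $d'$ rows, then $\E\|FG\|\leq C\|F\|(\sqrt d+\sqrt{d'})$. In particular, $\E\|G\|\leq C(\sqrt m+\sqrt d)$ when $G$ is $m\times d$.

Let $\Lambda$ be diagonal with independent Bernoulli$(1/2)$ entries. The matrix $G'G$ with its diagonal removed equals $4\E_\Lambda[(G\Lambda)'G(I-\Lambda)]$. Given $\Lambda$, the two factors are independent, so the quoted theorem bounds the expected norm by $C\sqrt d(\sqrt m+\sqrt d)$. The centered diagonal of $G'G$ has expected squared Frobenius norm at most $Cmd$. Therefore
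\begin{equation}\label{gram}
\E\|G'G-\E G'G\|\leq C(\sqrt{md}+d).
\end{equation}

Set $\epsilon_{it}=0$ for $t\leq0$. The moving average coefficients of $\xi_{it}$ are absolutely summable. It thus suffices to treat matrices $A$ and $B$ that each consist of distinct columns from the family $\{\epsilon_{\cdot t},\eta_{\cdot t}\}$. The bound on $\|A\|$ is then immediate. The product $A'B$ is a submatrix of $G'G$, where $G$ collects the at most $2q$ columns involved, so \eqref{gram} applies.

Next write $AB'=\sum_ja_jb_j'$. The terms in which $a_j$ and $b_j$ are the same member of the family form a Gram matrix covered by \eqref{gram}. The other pairs are the edges of a multigraph of degree at most two, and they split into three matchings. For each matching, stacking the $a_j$ on the $b_j$ gives a matrix $G'$ with $2N$ rows and independent entries. The corresponding sum is a block of $G'G$, and \eqref{gram} applies again.

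(b) The vector $x$ is the image of the independent errors under a linear map of norm at most $C$, and the errors have bounded fourth moments. \hfill$\square$

\subsection{Proof of the Rate (Theorem \ref{t1})}

Let $S_a^\circ(\alpha)$ be $S_a(\alpha)$ computed from $\xi$ instead of $Y$. Both have dimension $d=\min(N,q)$. The $\Gamma$ parts of $A_a$ and $B_a$ each have rank at most $R+1$. The quadratic forms of $S_a$ and $S_a^\circ$ therefore agree on a subspace of codimension at most $m=2R+2$. By the Courant--Fischer theorem,
\[
\mu_{j+m}(S_a^\circ)\leq\mu_j(S_a)\leq\mu_{j-m}(S_a^\circ),\qquad m<j\leq d-m.
\]
Summing over $j$ gives, for every realization and every $\alpha$,
\begin{equation}\label{trim}
|\tr_RS_a(\alpha)-\tr S_a^\circ(\alpha)|\leq2m\|S_a^\circ(\alpha)\|.
\end{equation}

Let $|\alpha|\leq2$. The dates in $A_a$ and $B_a$ differ by $2,6,10,\dots$. If $q\leq N$, \eqref{mom2} bounds the absolute row sums of $\E S_a^\circ(\alpha)$ by $CN|\alpha_0||\alpha-\alpha_0|$. If $q>N$, this matrix is diagonal with entries at most $Cq|\alpha_0||\alpha-\alpha_0|$ in absolute value. In both cases
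\[
\|\E S_a^\circ(\alpha)\|\leq C(Nq/d)|\alpha_0||\alpha-\alpha_0|.
\]
The matrix $S_a^\circ(\alpha)$ is a quadratic polynomial in $\alpha$. Applying Lemma \ref{l1} to its coefficients gives
\[
\E\sup_{|\alpha|\leq2}\big\{\|S_a^\circ-\E S_a^\circ\|+|\tr(S_a^\circ-\E S_a^\circ)|\big\}\leq C\sqrt{Nq}.
\]
Combining these bounds with \eqref{trim}, we find a random variable $Z\geq0$ with $\E Z\leq CR/h$ such that
\begin{equation}\label{uniform}
|\Psi(\alpha)-\psi(\alpha)|\leq C\frac Rn|\alpha_0||\alpha-\alpha_0|+Z\qquad\text{for all }|\alpha|\leq2,
\end{equation}
where
\[
\psi(\alpha)=\frac{\alpha_0(\alpha_0-\alpha)}{4Nq}\sum_{i=1}^N\sum_{s=1}^{4q}(v_{is}-\alpha\alpha_0v_{i,s-1}).
\]

We have $\sum_sv_{i,s-1}\leq\sum_sv_{is}$, and $v_{is}\geq1/\tau$ for $s\geq1$. Hence $|\psi(\alpha)|\geq(1-\rho)\tau^{-1}|\alpha_0||\alpha-\alpha_0|$ on $[-1,1]$. For $C_0$ large, \eqref{uniform} gives $|\Psi(\alpha)|\geq c|\alpha_0||\alpha-\alpha_0|-Z$ on this interval, and $|\Psi(\alpha_0)|\leq Z$. With $\kappa=\sqrt{R/h}$, the definition of $\tilde\alpha$ yields
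\[
c|\alpha_0||\tilde\alpha-\alpha_0|+\kappa|\tilde\alpha|\leq2Z+\kappa|\alpha_0|.
\]
If $c|\alpha_0|\geq2\kappa$, this implies $|\tilde\alpha-\alpha_0|\leq4Z/(c|\alpha_0|)$. Otherwise it implies
\[
|\tilde\alpha-\alpha_0|\leq2|\alpha_0|+2Z/\kappa\leq4\kappa/c+2Z/\kappa.
\]
Since $\E Z\leq C\kappa^2$, the expected error is at most $C\min\{\kappa^2/|\alpha_0|,\kappa\}$ in both cases. \hfill$\square$

\subsection{Proof of the Lower Bound (Theorem \ref{t2})}\label{s.lower}

We first show that a low rank change of a Gaussian matrix can reproduce a small change of its covariance. The proof adapts the eigenvalue counting argument of Erd\H os, Schlein and Yau (2009). It also uses the link between interlacing and low rank perturbations, for which see Thompson (1976).

\begin{lemma}\label{l2}
For $j=1,2$, let $X_j$ be $N\times(T+1)$ with independent $\mathcal N(0,\Sigma_j)$ rows. Suppose that the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ lie in $[e^{-2\bar u},e^{2\bar u}]$. There are absolute constants $c,C$ such that the following holds for $n\geq C$.

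(a) If $\bar uh\leq c$, there is a coupling with $\Pr(X_1=X_2)\geq3/4$.

(b) If $\bar uh\leq cR$ and $C\log^2n\leq R\leq n$, there is a coupling with $\Pr\{\rank(X_1-X_2)\leq R\}\geq1/2$.
\end{lemma}

\noindent\textbf{Proof.} Part (a) follows from Pinsker's inequality, because the Kullback--Leibler divergence is at most $C\bar u^2h^2$.

For (b), let $G$ be a standard Gaussian matrix with $N$ rows and at most $T+1$ columns. Transpose it if necessary so that it is $m\times d$ with $d\leq m$; then $d\leq n+1$. Let $s_1\geq\dots\geq s_d>0$ be its singular values. Fix $0<u\leq1$, and let $k$ be the largest number of singular values in an interval $[s,e^us]$.

\emph{Step 1: With probability at least $1-2n^{-2}$, $k\leq C(uh+\log n)$.}
Delete column $g_j$ from $G$. Let $\nu_{jl}$ be the ordered squared singular values of the remaining matrix, and let $x_{jl}$ be the inner products of $g_j$ with its left singular vectors. For each $j$, the $x_{jl}$ are independent standard normal. We use $\Pr(\chi_b^2\leq b/2)\leq e^{-b/16}$, a union bound over at most $d^3$ events, and the Gaussian norm bound. With the stated probability, $\|G\|^2\leq C(N+T)$ and, for every $j$, each run of $b\geq100\log n$ consecutive $x_{jl}^2$ sums to at least $b/2$.

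Work on this event, and suppose that $k-1\geq100\log n$. Choose an interval $[x,x+y]$, with $y=(e^{2u}-1)x\leq7ux$, that contains $k$ eigenvalues of $G'G$. Put $z=x+\mathrm iy$. The Schur complement formula gives
\[
[(G'G-z)^{-1}]_{jj}=\Big(\|g_j\|^2-z-\sum_l\frac{\nu_{jl}x_{jl}^2}{\nu_{jl}-z}\Big)^{-1}.
\]
By interlacing, at least $k-1$ consecutive $\nu_{jl}$ lie in the interval. The imaginary part of the bracket is thus at least $x(k-1)/(4y)$ in absolute value. Consequently
\[
\frac k{2y}\leq\operatorname{Im}\tr(G'G-z)^{-1}\leq\frac{4dy}{x(k-1)}.
\]
Since $x\leq\|G\|^2$, we get $k(k-1)\leq Cdu^2(N+T)\leq Cu^2h^2$.

\emph{Step 2: The laws of $G$ and $e^uG$ can be coupled with a difference of rank at most $k$.}
Let $\beta_j=e^us_j$, with $\beta_j=0$ for $j>d$. The definition of $k$ gives $\beta_{j+k}\leq s_j$. The sequences $\beta_j^{(l)}=\max(s_j,\beta_{j+k-l})$, $l=0,\dots,k$, lead from $s$ to $\beta$ and satisfy $\beta_j^{(l+1)}\geq\beta_j^{(l)}\geq\beta_{j+1}^{(l+1)}$.

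A sequence that interlaces the eigenvalues of a real symmetric matrix in this way is the spectrum of that matrix plus $bb'$, for some real vector $b$ (Horn and Johnson, 2013, Section 4.3). Apply this $k$ times to the squared sequences. We obtain $k$ rows which, appended to $\diag(s)$, give a $(d+k)\times d$ matrix $F$ with singular values $\beta$.

A product $O$ of at most $k$ reflections maps the orthogonal complement of the column space of $F$ to the last $k$ coordinates. The top $d\times d$ block $B$ of $OF$ has singular values $\beta$, and $\rank(B-\diag(s))\leq\rank(O-I)\leq k$. Independently, draw a uniform $m\times d$ matrix $O_1$ with orthonormal columns and a uniform $d\times d$ orthogonal matrix $O_2$. Then $O_1\diag(s)O_2$ and $O_1BO_2$ have the laws of $G$ and $e^uG$. Rescaling and exchanging the two matrices handles $e^{-u}G$.

\emph{Step 3: General covariances.}
An invertible transformation of the columns preserves rank. We may therefore take $\Sigma_1=I$ and $\Sigma_2=\diag(e^{2u_t})$ with $|u_t|\leq\bar u$. Let $J=\lceil\log_2R\rceil$. Each $u_t$ is within $\bar u/R$ of a signed sum $\sum_{j=1}^J\pm\bar u2^{-j}$.

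At stage $j$, rescale the columns with a plus sign by $\exp(\bar u2^{-j})$ and the others by $\exp(-\bar u2^{-j})$. Couple each of these $2J$ changes of law by applying Step 2 to the standardized columns concerned, and compose the couplings. With probability at least $1-4Jn^{-2}\geq3/4$, the total change has rank at most $C(\bar uh+J\log n)$. This is at most $R$ for suitable constants in (b). Part (a), with $\bar u/R$ in place of $\bar u$, couples the result to $X_2$. \hfill$\square$

\medskip\noindent\textbf{Proof of the theorem.}
Let $\alpha_1=\max\{a,\sqrt{R_*/h}\}$, which is at most $\rho/2$ for large $C_0$. For a small $c_*>0$, let $\alpha_2=\alpha_1+c_*R_*/(h\alpha_1)$, so that $\alpha_2\leq(1+c_*)\alpha_1$.

Consider two stationary Gaussian models without factors. The first has coefficient $\alpha_1$, unit error variances and latent variance $v_1=1/(1-\alpha_1^2)$. The second has coefficient $\alpha_2$, latent variance $v_2=v_1\alpha_1/\alpha_2$ and measurement error variance $1+v_1-v_2$. For small $c_*$, all error variances lie in $[1/2,2]$.

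The two autocovariance functions agree at lags zero and one. At lag $k\geq2$ they differ by $v_1\alpha_1(\alpha_2^{k-1}-\alpha_1^{k-1})$. The covariance matrices of the rows therefore satisfy $\Sigma_1\succeq I$ and
\[
\|\Sigma_2-\Sigma_1\|\leq C\alpha_1(\alpha_2-\alpha_1)=Cc_*R_*/h.
\]
By Lemma \ref{l2}, the data sets $X_1,X_2$ can be coupled so that $\mathcal E=\{\rank(X_1-X_2)\leq R\}$ has probability at least $1/2$. When part (a) is used, we take $\mathcal E=\{X_1=X_2\}$ instead.

Draw the latent variables of the second model from their conditional law given $X_2$. Add $F=(X_1-X_2)\mathbf 1_{\mathcal E}$ to its latent and observed outcomes. The errors are unchanged, and \eqref{model} now holds with $\Theta_{it}=F_{it}-\alpha_2F_{i,t-1}$, which has rank at most $R$. Both models belong to $\mathcal P(a)$, and their data coincide on $\mathcal E$. The two risks of any estimator thus sum to at least $(\alpha_2-\alpha_1)/2$. \hfill$\square$

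\subsection{Asymptotic Normality (Theorem \ref{t3})}\label{s.normal}

All moments are conditional on $\Theta$ and the initial values. Statements about ranks and feasibility hold with probability approaching one. For a quantity indexed by the lag $k$, a bound $O_p(b)$ or $o_p(b)$ means that its absolute value is at most $bZZ_k$. Here $\E Z_k\leq1$, and $Z$ is $O_p(1)$ or $o_p(1)$ and does not depend on $k$. Such bounds are preserved under summation with geometrically decaying weights.

\medskip\noindent\emph{Step 1: Decomposition.}
Let $\delta=\alpha_0-\tilde\alpha$. Theorem \ref{t1} and Assumption \ref{a2}(i) give
\begin{equation}\label{delta}
\alpha_0\delta=O_p(1/h),\qquad\delta^2h=o_p(1).
\end{equation}
With a subscript ``$-$'' for lagged $N\times T$ matrices,
\[
X=\Theta^s+V,\qquad V=\tilde U+H,\qquad\tilde U=U+\delta\xi_-,\qquad H=\Theta^w+\delta\Gamma_-.
\]
Both $\|\Gamma_-\|_F$ and $\|\xi_-\|_F$ are $O_p(h)$, so
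\begin{equation}\label{small}
\|H\|_F^2+\|\delta\xi_-\|_F^2=o_p(h).
\end{equation}

If $T>\ell N$, we transpose all these matrices until the end of Step 4. In either case they then have $d\leq\sqrt\ell\,h$ columns, and $S=X'X$. Let $r=\rank\Theta^s$. Let $\Pi$ and $P$ project on the column and row spaces of $\Theta^s$, and put $M=I-P$.

For nonrandom $F$, Lemma \ref{l1}(b) and $|\delta|\leq2$ give $\|F'\tilde U\|_F=O_p(\sqrt d\|F\|_F)$ and $\langle F,\tilde U\rangle=O_p(\|F\|_F)$. We apply this separately to $\Theta^w$, $\Gamma_-$ and $\Pi$. For a nonrandom matrix $J$ and a nonrandom linear map $\mathcal D$, both of bounded norm, we obtain
\begin{equation}\label{cross}
\|H'J\tilde U\|_F=o_p(\sqrt{dh}),\quad
\langle H,\mathcal D\tilde U\rangle=o_p(\sqrt h),\quad
\|\Pi JV\|_F=O_p(\sqrt d)+o_p(\sqrt h).
\end{equation}

\medskip\noindent\emph{Step 2: The estimated projection.}
Let $K=X'\Pi X$ and $\Xi=\off(S-K)=\off\{V'(I-\Pi)V\}$. Lemma \ref{l1}(a) and \eqref{mom2} show that $\|\off(\tilde U'\tilde U)\|\leq O_p(h+d)+CN|\alpha_0\delta|$. Together with \eqref{bandnorm} and \eqref{delta}--\eqref{cross}, this gives
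\begin{equation}\label{Xi}
\|\Xi\|=O_p(\sqrt\ell\,h).
\end{equation}
So $K$ is feasible in \eqref{sdp}. With $\Delta=\hat K-K$, we claim that $\hat P$ has rank $r$ and
\begin{equation}\label{proj}
\|\Delta\|_*=O_p(\ell h),\qquad\|\hat P-P\|=O_p(\ell^{-7/4}),\qquad\|\Pi X\hat M\|_F^2=O_p(h/\ell^2).
\end{equation}
If $r=0$, then $\hat K=K=0$ and the claim is immediate.

Let $r>0$. We have $\Pi X=\Theta^s+\Pi V$ and $\|\Pi V\|=O_p(\ell^{1/4}\sqrt h)$. Hence $K$ has rank $r$ and $\mu_r(K)\geq\ell^4h/2$. Let $Q$ project on the range of $K$. The identity $\Theta^s(I-Q)=-\Pi V(I-Q)$ gives
\[
\|P-Q\|=\|P(I-Q)\|=O_p(\ell^{-7/4}).
\]
The largest column norm $\omega$ of $Q$ is therefore $o_p(1)$.

The matrix $(I-Q)\Delta(I-Q)$ is positive semidefinite, and $\tr\Delta\leq0$. Its nuclear norm thus equals $\tr\Delta-\tr(Q\Delta)\leq\|Q\Delta\|_*$. Also $\|\off(\Delta)\|\leq2\ell h$. By \eqref{bandnorm},
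\[
\|\Delta\|_*\leq3\|Q\Delta\|_*\leq3r\|\off(\Delta)\|+3\omega|\band(\Delta)|_1\leq6R\ell h+9\omega\|\Delta\|_*.
\]
This proves the first bound in \eqref{proj}. Weyl's inequality now shows that $\rank\hat P=r$ and $\|K\hat M\|\leq\|\hat K\hat M\|+\|\Delta\|\leq2\|\Delta\|$. The other two bounds follow from
\[
\|Q-\hat P\|=\|Q\hat M\|\leq\frac{\|K\hat M\|}{\mu_r(K)},\qquad
\|\Pi X\hat M\|_F^2=\tr(\hat MK\hat M)\leq\frac{r\|K\hat M\|^2}{\mu_r(K)}.
\]

\medskip\noindent\emph{Step 3: The moments when $T\leq\ell N$.}
Here $\hat g_k=\tr[\hat MJ_k\hat M\{K+\Xi+\band(\Delta)\}]$. The term in $K$ is $o_p(h)$ by \eqref{proj}. Since $\band(J_k)=0$, each entry of $\band(\hat MJ_k\hat M)$ is bounded by three times the largest column norm of $\hat P$. That norm is $o_p(1/\ell)$ by Assumption \ref{a2}(iii) and \eqref{proj}. So the term in $\Delta$ is $o_p(h)$. In the remaining term, \eqref{Xi} and \eqref{proj} let us replace $\hat M$ by $M$ at a cost of $O_p(\ell^{-5/4}h)$.

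With $\bar J_k=\off(MJ_kM)$, we arrive at
\[
\hat g_k=\langle V,VJ_k\rangle+\langle V,\mathcal D_kV\rangle+o_p(h),\qquad
\mathcal D_kV=V(\bar J_k-J_k)-\Pi V\bar J_k.
\]
We have $\|MJ_kM-J_k\|_*\leq2R$. The map $\mathcal D_k$ is therefore self-adjoint, with norm at most $C$ and squared Hilbert--Schmidt norm at most $C(N+T)$. By \eqref{small} and \eqref{cross},
\[
\langle V,\mathcal D_kV\rangle=\langle U,\mathcal D_kU\rangle+2\delta\langle\xi_-,\mathcal D_kU\rangle+o_p(h).
\]
Both inner products on the right have variance at most $C(N+T)=o(h^2)$, by Lemma \ref{l1}(b). The first has mean zero, because individuals are independent and $J_k,\bar J_k$ vanish on the band.

For the second, let $F_i=\off([\E\xi_{i,t-1}U_{is}]_{t,s})$. By \eqref{mom1}, $\|F_i\|\leq C|\alpha_0|$. The mean is
\[
\sum_i\langle MJ_kM-J_k,F_i\rangle-\sum_i\Pi_{ii}\langle\bar J_k,F_i\rangle=O(|\alpha_0|(N+T)).
\]
After multiplication by $\delta$, this is $O_p((N+T)/h)=o_p(h)$. Hence $\hat g_k=\langle V,VJ_k\rangle+o_p(h)$.

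\medskip\noindent\emph{Step 4: The moments when $T>\ell N$.}
In the transposed notation, $d=N=o(h)$ and $\hat g_k=\tr(\hat MX'J_kX\hat M)$. Write $X\hat M=V\hat M+G$, where $G=\Pi X\hat M-\Pi V\hat M$. Then $G=\Pi G$. By \eqref{cross} and \eqref{proj}, both $\|G\|_F$ and $\|\Pi J_kV\|_F$ are $o_p(\sqrt h)$. Therefore
\[
\hat g_k=\tr(V'J_kV)-\tr(\hat PV'J_kV)+o_p(h).
\]
Lemma \ref{l1}(a) and \eqref{mom1} give $\|U'J_kU\|=O_p(h)$ and $\|\xi_-'J_kU\|\leq CT|\alpha_0|+O_p(h)$. With \eqref{delta}--\eqref{cross}, this yields $\|V'J_kV-U'J_kU\|=o_p(h)$. By \eqref{proj},
\[
\tr(\hat PV'J_kV)=\tr(PU'J_kU)+o_p(h).
\]
The last trace has mean zero and variance at most $CT$. In the original orientation, we again have $\hat g_k=\langle V,VJ_k\rangle+o_p(h)$.

\medskip\noindent\emph{Step 5: Linearization.}
By \eqref{small} and \eqref{cross},
\[
\langle V,VJ_k\rangle=\langle U,UJ_k\rangle+2\delta\langle\xi_-,UJ_k\rangle+o_p(h).
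\]
Lemma \ref{l1}(b) and \eqref{mom1} give $\langle U,UJ_k\rangle=O_p(h)$ and $2\langle\xi_-,UJ_k\rangle=\alpha_0^{k-1}\sum_i\sum_{s\leq T-k}\sigma_{is}^2+O_p(h)$. Extending the sum to all $s\leq T$ changes the expansion by at most $C|\alpha_0\delta|Nk\rho^{k-2}=o_p(h)$. Thus
\begin{equation}\label{linear}
\hat g_k=\langle U,UJ_k\rangle+NT\delta\alpha_0^{k-1}\bar\sigma_\epsilon^2+o_p(h).
\end{equation}

The best rank $R$ approximation to $X$ differs from $\Theta$ by a matrix of rank at most $2R$ and norm at most $2\|X-\Theta\|$. Since $X-\Theta=U+\delta Y_-$ and $h\leq N+T$, Lemma \ref{l1}(a) gives
\begin{equation}\label{resid}
\|\hat U-U\|_F^2=O_p(N+T).
\end{equation}
With Lemma \ref{l1}(b), it follows that $\hat c_j-c_j\to_p0$ for $j=0,1$. Because $c_0-2|c_1|\geq1/\tau$, $|\theta|$ is bounded away from one and $\hat\theta-\theta\to_p0$. Cauchy's coefficient estimates then give a $\varrho<1$ such that $|w_k|\leq C\varrho^k$ and $\sup_k\varrho^{-k}|\hat w_k-w_k|=o_p(1)$. Moreover, $D/\alpha_0$ is bounded above and away from zero.

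Let $\tilde\sigma^2$ and $\tilde v$ be the averages of $\sigma_{is}^2$ and $v_{i,s-1}$ over $i$ and $s\leq4q$. The recursion for $v_{is}$ shows that
\[
\psi(\tilde\alpha-\tfrac12)-\psi(\tilde\alpha+\tfrac12)=\alpha_0\tilde\sigma^2+2\alpha_0^2\delta\tilde v=\alpha_0\bar\sigma_\epsilon^2(1+o_p(1)).
\]
By \eqref{uniform}, replacing $\psi$ by $\Psi$ costs $O_p(|\alpha_0|/n+1/h)=o_p(|\alpha_0|)$. Hence $\hat D/D\to_p1$.

Summing \eqref{linear} with the weights $\hat w_k$, and using $hD\delta=O_p(1)$, gives
\[
h^{-1}\sum_k\hat w_k\hat g_k=h^{-1}\sum_{i,t}\zeta_{it}+hD\delta+o_p(1).
\]
The term in $\delta$ cancels in \eqref{onestep}, and so
\begin{equation}\label{influence}
hD(\hat\alpha-\alpha_0)=h^{-1}\sum_{i,t}\zeta_{it}+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 6: The limit.}
The sums $\zeta_i=\sum_t\zeta_{it}$ are independent over $i$. The two factors in $\zeta_{it}$ are independent, so $\E\zeta_{it}^4\leq C$. Also, $\zeta_{it}$ has mean zero given the errors up to date $t-2$. Burkholder's inequality, applied separately to even and odd dates, gives $\E\zeta_i^4\leq CT^2$.

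Write $\zeta_i=U_i'JU_i$ with $U_i=(U_{i1},\dots,U_{iT})'$ and $J=\sum_kw_kJ_k$. Each error enters at most two adjacent entries of $U_i$, so this quadratic form contains no squared errors. Since $\Sigma_i=\E U_iU_i'\succeq I/\tau$ and $w_2=1$,
\[
\Var(\zeta_i)=2\tr(J\Sigma_iJ\Sigma_i)\geq2\|J\|_F^2/\tau^2\geq(T-2)/\tau^2.
\]
Thus $c\leq\Omega\leq C$, and the Lyapunov ratio is $O(1/N)$. The normal limit follows from \eqref{influence}.

\medskip\noindent\emph{Step 7: The variance estimator.}
Let $\|\cdot\|_{(j)}$ be the empirical $L^j$ norm over $(i,t)$, and let $U^c$ be $U$ clipped at $\pm n^{1/4}$. By \eqref{resid},
\[
\|\bar U-U^c\|_{(4)}^4\leq4\sqrt n\,\|\hat U-U\|_{(2)}^2=O_p(n^{-1/2}).
\]
Also $\|U^c-U\|_{(4)}=o_p(1)$, because $p>4$. H\"older's inequality and the bounds on the weights give $\|\hat\zeta-\zeta\|_{(2)}=o_p(1)$. We may therefore replace $\hat\zeta$ by $\zeta$ in $\hat\Omega$. The resulting statistic has mean $\Omega$, since the $\zeta_{it}$ are uncorrelated beyond lag one, and its variance is $O(1/N)$. Hence $\hat\Omega/\Omega\to_p1$.

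\medskip\noindent\emph{Step 8: Constant variances.}
Let $\sigma^2=c_0/(1+\theta^2)$ and $s(x)=c_0+2c_1\cos x=\sigma^2|1-\theta e^{\mathrm ix}|^2$. Put $Z_{it}=\sum_{k=2}^{t-1}w_kU_{i,t-k}$. Conditioning on the errors up to date $t-2$ gives
\[
\E(\zeta_{it}^2+2\zeta_{it}\zeta_{i,t-1})=c_0\E Z_{it}^2+2c_1\E Z_{it}Z_{i,t-1}.
\]
The weights decay geometrically, so
\[
\Omega=\frac1{2\pi}\int_{-\pi}^\pi s(x)^2|w(e^{\mathrm ix})|^2dx+o(1)=\frac{\sigma^4}{1-\alpha_0^2}+o(1).
\]
Finally, $\alpha_0\sigma_\epsilon^2=\alpha_0c_0+(1+\alpha_0^2)c_1=\sigma^2(\alpha_0-\theta)(1-\alpha_0\theta)$. Therefore
\[
D=\frac{\sigma^2(\alpha_0-\theta)}{(1-\alpha_0^2)(1-\alpha_0\theta)},
\]
which proves \eqref{bound}. \hfill$\square$

\subsection{Consistency of LS-MD (Theorem \ref{t4})}\label{s.lsmd}

The proof uses the fact that all lags of the outcome share the same loadings. Moon and Weidner (2015) note this for least squares in autoregressions without measurement error.

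For $b=(b_0,\dots,b_{L+1})'$, let $Y(b)$ have entries $\sum_jb_jY_{i,t-j}$, $t>L$, and put
\[
\mathcal Q(b)=\frac1{NT}\min_{\rank F\leq R}\|Y(b)-F\|_F^2.
\]
In LS-MD, $\hat\gamma(\alpha)$ minimizes $\mathcal Q((1,-\alpha,-\gamma')')$ over $\gamma\in\mathbb R^L$. The estimator $\hat\alpha_{\rm MD}$ then minimizes the weighted norm of $\hat\gamma(\alpha)$.

For every $b$, the part of $Y(b)$ generated by $\Theta$ has rank at most $R$. Let $e(b)$ be the rest, which is generated by $\xi_{it}+\alpha_0^tY_{i0}^*$. The Eckart--Young theorem gives
\[
\|e(b)\|_F^2-2R\|e(b)\|^2\leq NT\,\mathcal Q(b)\leq\|e(b)\|_F^2.
\]
By Lemma \ref{l1} and the condition on the initial values,
\begin{equation}\label{lsmd}
\sup_{b\neq0}|\mathcal Q(b)-b'\Phi b|/\|b\|^2=o_p(1),\qquad\Phi=[\phi_{|j-k|}]_{j,k=0}^{L+1}\succ0.
\end{equation}

Let $\Phi_L=[\phi_{|j-k|}]_{j,k=1}^L$. For given $\alpha$, the form $b'\Phi b$ is minimized at $\gamma=(\alpha_0-\alpha)\pi$, where $\pi=\Phi_L^{-1}(\phi_1,\dots,\phi_L)'\neq0$. Comparing the two minimizers in \eqref{lsmd} yields
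\[
c\|\hat\gamma(\alpha)-(\alpha_0-\alpha)\pi\|^2\leq o_p(1)\big(1+\alpha^2+\|\hat\gamma(\alpha)\|^2\big).
\]
Hence $\|\hat\gamma(\alpha)-(\alpha_0-\alpha)\pi\|\leq o_p(1)(1+|\alpha|)$, uniformly over $\alpha\in\mathbb R$. Since $\|\hat\gamma(\hat\alpha_{\rm MD})\|\leq O_p(1)\|\hat\gamma(\alpha_0)\|=o_p(1)$, we obtain
\[
|\hat\alpha_{\rm MD}-\alpha_0|\,\|\pi\|\leq o_p(1)(1+|\hat\alpha_{\rm MD}|).
\]
This proves consistency. \hfill$\square$

\end{document}
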